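# Lazy Adversarial Actor Critic: Offline Reinforcement Learning without Policy Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an offline reinforcement learning (RL) algorithm that competes with every covered policy at the rate $N^{-1/2}$, with a bound in which the critic class is the only function class that appears. Earlier guarantees for pessimistic actor-critic methods, including that of ATAC (Cheng et al., 2022), also pay for a policy class. For nonlinear critics this class grows with the number of iterations, and the best resulting rate is $N^{-1/4}$. Under realizability, completeness and single-policy coverage, we reduce the sample complexity from $\tilde O(H^4Cd_{\mathcal F}/\epsilon^4)$ to $\tilde O(H^4Cd_{\mathcal F}/\epsilon^2)$. Here $H$ is the effective horizon, $C$ the coverage coefficient and $d_{\mathcal F}$ the metric entropy of the critics. The algorithm solves polynomially many regularized critic problems and needs no policy optimization oracle. Under stronger closure and coverage conditions, a variant needs only $\tilde O(H^2Cd_{\mathcal F}/\epsilon^2)$ samples.

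## 1 Introduction

Offline RL looks for a good policy using only logged transitions, which usually cover a small part of the state-action space. With a general value-function class $\mathcal F$, one would like an algorithm that *1)* competes with every policy the data cover, *2)* does so at the rate $N^{-1/2}$, paying only for $\mathcal F$, and *3)* reduces to a manageable number of critic fits.

Adversarially Trained Actor Critic (ATAC; Cheng et al., 2022) achieves the first goal. Its main theorem bounds the suboptimality by $H\sqrt C(d_{\mathcal F,\Pi}/N)^{1/3}$ plus the regret of an assumed policy optimization oracle, where $d_{\mathcal F,\Pi}$ is the joint complexity of critics and policies. Zhu et al. (2023) and Nguyen-Tang and Arora (2023) raised the exponent to $1/2$, but kept the policy class in the bound.

That dependence changes the rate. For general $\mathcal F$, the known no-regret oracle is state-wise mirror descent. After $K$ steps its regret is $K^{-1/2}$ and its policy is built from $K$ critics, so the available bound on $d_{\mathcal F,\Pi}$ is about $Kd_{\mathcal F}$. Balancing the two terms gives $N^{-1/5}$ for ATAC and $N^{-1/4}$ for its successors. A small standalone policy class is not an easy remedy, since a broad family of updates over such classes can suffer constant regret (Li et al., 2026).

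In this paper we remove the policy class from the bound. Our algorithm, Lazy Adversarial Actor Critic (LAAC), rests on three steps.

1. Measuring critics against a decreasing upper estimate of value lets us replace the no-regret requirement by a multiplicative one.
2. An actor can meet the multiplicative requirement while moving a total distance of only $\tilde O(H)$ at each state.
3. The Bellman errors of such an actor can be tracked without any union bound over policies.

Appendix A discusses related work and the origins of the tools we use.

## 2 Preliminaries

**Markov Decision Process.** The MDP is $(\mathcal S,\mathcal A,P,R,\gamma)$ with known initial state $s_0$. Both spaces are finite, $|\mathcal A|\ge2$, and no bound depends on $|\mathcal S|$. Let $H=1/(1-\gamma)$. We scale rewards to $[0,1-\gamma]$, so returns $J(\pi)$ lie in $[0,1]$. For other scales, multiply the suboptimality bounds by $V_{\max}$.

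Write $PV(s,a)=\mathbb E[V(s')\mid s,a]$, $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $\mathcal T^\pi f=R+\gamma P[f(\cdot,\pi)]$. Let $\mathbb E_\pi$ be expectation under the normalized discounted occupancy $d^\pi$. For $V:\mathcal S\to\mathbb R$, put $\Delta_V(s,a)=V(s)-R(s,a)-\gamma PV(s,a)$. Telescoping gives, for every policy $\pi$,
$$V(s_0)-J(\pi)=H\,\mathbb E_\pi[\Delta_V].\tag{1}$$

**Offline RL.** The data are $N\ge8$ i.i.d. tuples $z=(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. We also write $\mu$ for the law of $z$, and $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. Only Proposition 2 requires $\mu$ to be the occupancy of a behavior policy.

**Function Approximation.** Let $\mathcal F\subseteq[0,1]^{\mathcal S\times\mathcal A}$ be closed, and let $\tilde{\mathcal F}\subseteq\mathcal F$ be a sup-norm $1/N$-cover of size $\mathcal N$. For a failure probability $\delta\in(0,1)$, set
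$$M=\lceil20\log N\rceil,\qquad d_{\mathcal F}=\log(16MN\mathcal N^5/\delta).$$
The notation $\tilde O$ hides powers of $\log N$ and $\log|\mathcal A|$.

We use the two assumptions of Cheng et al. (2022), the first for only two distributions. As in their work, $\Pi$ must contain the policies that the algorithm can generate. Its size plays no role here, and it may be the set of all stationary policies.

**Assumption 1 (Approximate Realizability).** Each $\pi\in\Pi$ has an $f_\pi\in\mathcal F$ with $\|f_\pi-\mathcal T^\pi f_\pi\|_\nu^2\le\varepsilon_{\mathcal F}$ for $\nu\in\{\mu,d^\pi\}$.

**Assumption 2 (Approximate Completeness).** Each pair $\pi\in\Pi$, $f\in\mathcal F$ has a $g\in\mathcal F$ with $\|g-\mathcal T^\pi f\|_\mu^2\le\varepsilon_{\mathcal F,\mathcal F}$.

## 3 A Bracketing Formulation of Offline RL

We maintain a function $U$ that nearly upper-bounds the value of every covered policy, and a number $B$ that lower-bounds the return of a stored policy $\hat\pi$. Each phase narrows the gap between them.

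> **Algorithm 1 (Bracketing).** Input: $c\ge1$ and an integer $1\le K\le cN$.
>
> Start with $U\equiv1$, $B=0$ and $\hat\pi$ uniform. While $G:=U(s_0)-B>50c/K$, run a phase, which ends in one of two ways.
>
> - *Certify.* The phase returns a policy. Store it as $\hat\pi$ and set $B\leftarrow B+G/4$.
> - *Descend.* The phase returns losses $\ell_1,\dots,\ell_K$ with $0\le\ell_k(s,a)\le U(s)$. Set $U\leftarrow U-u$, where $u(s)=\min_a\frac1K\sum_k\ell_k(s,a)$.
>
> Output $\hat\pi$.

The function $U$ always takes values in $[0,1]$.

**Definition 1 (Valid phase).** Fix $\zeta\ge0$. A certifying phase is valid if its policy has return at least $B+G/4-\zeta$. A descending phase is valid with errors $e_k:\mathcal S\times\mathcal A\to[0,\infty)$ if there are functions $m_k$ on $\mathcal S$ such that:

- **(D1)** $\ell_k\le(\Delta_U)_++e_k+\gamma Pm_k$ pointwise, for all $k$;
- **(D2)** $\sum_km_k(s)\le c+\min_a\sum_k\ell_k(s,a)$ for all $s$;
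- **(D3)** $m_k(s_0)\ge G/14$ for all $k$.

**Proposition 1.** *If all phases are valid, there are at most $M$ of them. At termination $J(\hat\pi)\ge B-\zeta$, and every policy $\pi$ satisfies*
$$J(\pi)\le B+\frac{3HMc}K+\frac HK\sum_{j,k}\mathbb E_\pi[e_{j,k}],$$
*where $j$ ranges over the descending phases.*

*Proof.* The bound on $J(\hat\pi)$ holds initially and is preserved by validity.

Certifying multiplies $G$ by $3/4$. In a descent, (D2) and (D3) give $u(s_0)\ge G/14-c/K\ge G/20$. Since $(19/20)^M\le1/N\le c/K$, the loop ends within $M$ phases.

In a descent, average (D1) over $k$ and apply (D2). With $\bar e=\frac1K\sum_ke_k$, every $(s,a)$ satisfies
$$u(s)\le(\Delta_U)_+(s,a)+\bar e(s,a)+\gamma Pu(s,a)+c/K.$$
Because $\Delta_{U-u}=\Delta_U-(u-\gamma Pu)$, it follows that
$$(-\Delta_{U-u})_+\le(-\Delta_U)_++\bar e+c/K.$$
Initially $\Delta_U=1-\gamma-R\ge0$. Hence the final $U$ has $-\Delta_U\le\sum_j\bar e_j+Mc/K$. Apply (1), and use $U(s_0)\le B+50c/K$ and $50\le2HM$. ∎

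**Why bracketing helps.** The losses are nonnegative, and $m_k$ may be slightly smaller than the actor's own loss. The actor therefore only has to come within a constant factor of the best action, which takes far less movement than vanishing regret does.

## 4 Lazy Adversarial Actor Critic

### 4.1 Algorithm

LAAC is Algorithm 1 with the phase described below. It has one input $\varepsilon>0$, a tolerance for squared Bellman error. The other parameters are
$$p=1+\frac1{\log N},\quad\alpha=\frac1{H\log N},\quad q=\frac{2\log|\mathcal A|}\alpha,\quad c=\frac{2(q+1)}\alpha,$$
$$K=\lceil c\sqrt N\rceil,\quad L=(q+1)\log(1+K/c),\quad n=\frac N{4M}.$$
They satisfy $p\le3/2$, $\alpha\le1/2$, $K\le cN$ and $1\le L=\tilde O(H)$.

**Probes.** The first $\lceil N/2\rceil$ tuples form a base set $\mathcal D_0$. Each of the $M$ possible phases receives an independent Poisson$(n)$ number of the remaining tuples, called its *probes*. If there are too few tuples, output the uniform policy with $B=0$. Each probe gets an independent uniform mark $\tau\in(0,L]$.

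Within a phase, let $v_t(s)$ be the total variation distance between $\pi_t(\cdot|s)$ and $\pi_{t+1}(\cdot|s)$, and let $\Lambda_k(s)=\sum_{t<k}v_t(s)$. Let $n_t(z)$ count the probes equal to $z$ whose mark lies in $(\Lambda_t(s'),\Lambda_{t+1}(s')]$. Thus a probe enters the computation when the actor's movement at its next state passes its mark.

**Tracked Bellman error.** Define
$$\mathsf L(f,g,\pi;z)=(f(s,a)-r-\gamma f(s',\pi))^2-(g(s,a)-r-\gamma f(s',\pi))^2,$$
$$\varphi_t(f,g;z)=(f-g)(s,a)\,\frac{f(s',\pi_{t+1})-f(s',\pi_t)}{v_t(s')},$$
with $0/0=0$. Our estimate is $\hat{\mathcal E}_k(f)=\max_{g\in\mathcal F}\hat E_k(f,g)$, where
$$\hat E_k(f,g)=\mathbb E_{\mathcal D_0}[\mathsf L(f,g,\pi_1;z)]-\frac{2\gamma L}n\sum_{t<k}\sum_zn_t(z)\,\varphi_t(f,g;z).\tag{2}$$
Taking $g=f$ shows that $\hat{\mathcal E}_k\ge0$.

> **Algorithm 2 (One phase of LAAC).** Let $\pi_1$ be uniform and $\beta=G/(4\varepsilon)$. For $k=1,\dots,K$:
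>
> 1. Let $f_k$ minimize $f(s_0,\pi_k)+\beta\hat{\mathcal E}_k(f)$ over $\mathcal F$, with minimum value $b_k$. Break ties by a fixed rule that depends only on the objective.
> 2. If $b_k\ge B+G/2$, certify $\pi_k$ and end the phase.
> 3. Set $\lambda_k=2\varepsilon/(2\varepsilon+\hat{\mathcal E}_k(f_k))$ and $\ell_k(s,a)=\frac{\lambda_k}p\,(U(s)-f_k(s,a))_+^p$.
> 4. Set $\pi_{k+1}(a|s)\propto\big(c+\sum_{t\le k}\ell_t(s,a)\big)^{-(q+1)}$.
>
> If no round certifies, descend with $\ell_1,\dots,\ell_K$.

**Computation.** The vector $(\pi_{t+1}-\pi_t)(\cdot|s')/v_t(s')$ is a difference of two action distributions, so each probe contributes a difference of two values of $\mathsf L$. Step 1 is therefore the regularized critic problem of Xie et al. (2021) with signed sample weights. It is solved at most $MK=\tilde O(H^2\sqrt N)$ times. At any state, $U$, $\pi_k$ and $\Lambda_k$ can be recomputed from the stored critics.

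### 4.2 Theoretical Guarantees

Say that a distribution $\nu$ is *$C$-covered*, for $C\ge1$, if
$$\mathbb E_\nu|f-\mathcal T^{\pi'}f|\le\sqrt C\,\|f-\mathcal T^{\pi'}f\|_\mu$$
for all $f\in\mathcal F$ and all iterates $\pi'$. This follows from the condition of Cheng et al. (2022), which has $\|f-\mathcal T^{\pi'}f\|_\nu$ on the left. It also follows from the condition $\|\nu/\mu\|_\mu^2\le C$ of Zhu et al. (2023).

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon_{\rm stat}=400ML^2d_{\mathcal F}/N$. Run LAAC with $\varepsilon\ge\varepsilon_{\rm stat}+2\varepsilon_{\mathcal F}$. With probability at least $1-\delta$, for all policies $\pi$, all $C\ge1$ and all $C$-covered $\nu$,*
$$J(\pi)-J(\hat\pi)\le8HM\sqrt{C(\varepsilon+\varepsilon_{\mathcal F,\mathcal F})}+\frac HK\sum_{j,k}\big\langle(d^\pi-\nu)_+,\ (\mathcal T^{\pi_{j,k}}f_{j,k}-f_{j,k})_+\big\rangle,$$
*where $j$ ranges over the descending phases. In particular, if $\varepsilon_{\mathcal F}=\varepsilon_{\mathcal F,\mathcal F}=0$, $\varepsilon=\varepsilon_{\rm stat}$ and $d^\pi$ is $C$-covered, then*
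$$J(\pi)-J(\hat\pi)\le\tilde O\Big(H^2\sqrt{Cd_{\mathcal F}/N}\Big).$$

The comparator need not belong to $\Pi$, and the algorithm does not know $C$. The output is a single stationary policy. At a fixed horizon, the order $\sqrt{Cd_{\mathcal F}/N}$ is optimal up to logarithms, already for tabular problems (Rashidinejad et al., 2021).

Theorem 1 has one more factor of $H$ than ATAC's bound. Two other phases for Algorithm 1 avoid that factor. The first recovers ATAC's statistical term with no policy complexity and no oracle regret.

**Theorem 2.** *Let Assumptions 1 and 2 hold with zero error. With probability at least $1-\delta$, the algorithm of Appendix B.4 satisfies*
$$J(\pi)-J(\hat\pi)\le\tilde O\big(H\sqrt C\,(d_{\mathcal F}/N)^{1/3}\big)$$
*for all $C\ge1$ and all $\pi$ such that $d^\pi$ is $C$-covered.*

The second attains both the better rate and the better horizon factor, under stronger assumptions.

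**Theorem 3.** *Suppose $R+\gamma PV\in\mathcal F$ and $PV\in\mathcal F$ for every $V:\mathcal S\to[0,1]$. Given $C\ge1$, with probability at least $1-\delta$, the algorithm of Appendix B.5 satisfies*
$$J(\pi)-J(\hat\pi)\le\tilde O\big(H\sqrt{Cd_{\mathcal F}/N}\big)$$
*for all $\pi$ with $d^\pi\le C\mu$.*

For example, suppose rewards and transitions are linear in an unknown $m$-dimensional feature map from a finite set $\Phi$. Let $\mathcal F$ consist of the $[0,1]$-valued functions that are linear in some member of $\Phi$. Then all three theorems apply with $d_{\mathcal F}=\tilde O(m+\log(|\Phi|/\delta))$.

**Comparison with prior theoretical results.** The table omits logarithms. Its last column instantiates the earlier actors by mirror descent, substitutes $d_{\mathcal F,\Pi}=Kd_{\mathcal F}$ and optimizes over $K$.

| Result | Stated bound | With the actor included |
|---|---|---|
| Cheng et al. (2022) | $H\sqrt C(d_{\mathcal F,\Pi}/N)^{1/3}$ + regret | order $N^{-1/5}$ |
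| Zhu et al. (2023); Nguyen-Tang and Arora (2023) | $H\sqrt{Cd_{\mathcal F,\Pi}/N}$ + regret | $H(Cd_{\mathcal F}/N)^{1/4}$ |
| Theorem 1 | $H^2\sqrt{Cd_{\mathcal F}/N}$ | unchanged |
| Theorem 2 | $H\sqrt C(d_{\mathcal F}/N)^{1/3}$ | unchanged |
| Theorem 3 | $H\sqrt{Cd_{\mathcal F}/N}$ | unchanged |

The second row is transcribed to our notation. Zhu et al. replace completeness by a realizable weight class, whose complexity they also pay. Nguyen-Tang and Arora study episodic MDPs.

The bound of Theorem 1 is the square of $H(Cd_{\mathcal F}/N)^{1/4}$. Up to logarithms, it is therefore smaller whenever that bound is nontrivial. The information-theoretic algorithm of Xie et al. (2021) also pays for $\Pi$, so to our knowledge the rate is new even with unlimited computation.

**Robust policy improvement.** ATAC is nearly as good as the behavior policy over a wide range of its hyperparameter, even without completeness. A final comparison gives LAAC the same kind of protection. Let $\hat J_\mu$ be $H$ times the average reward in the data, and let $\pi_{\rm IL}$ be the imitation policy of Appendix B.6. Output $\pi_{\rm out}=\hat\pi$ if $B\ge\hat J_\mu$, and $\pi_{\rm out}=\pi_{\rm IL}$ otherwise.

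**Proposition 2.** *Let $\mu$ be the occupancy of a behavior policy with return $J(\mu)$. Let Assumption 1 hold with $\varepsilon_{\mathcal F}=0$ and $\pi_{\rm IL}\in\Pi$. For any $\varepsilon\ge\varepsilon_{\rm stat}$, with probability at least $1-\delta$,*
$$J(\pi_{\rm out})\ge\max\{J(\mu),B\}-O\big(H\sqrt{d_{\mathcal F}/N}\big).$$

The proof of Theorem 1 bounds $J(\pi)-B$. In this setting its conclusion therefore also holds for $\pi_{\rm out}$, with a larger constant.

**Proof sketch.** Raising the shortfall $U-f_k$ to the power $p$ changes the discount in its Bellman inequality from $\gamma$ to $\gamma^p\le\gamma e^{-\alpha}$. This pays for an actor whose loss is $e^\alpha$ times that of the best action. Step 4 achieves that ratio with movement at most $L$ per state. A probe cannot influence the policy increment that it measures, so the error of the correction in (2) is a martingale. Its variance is of order $L^2\|f-g\|_\mu^2/n$, regardless of the number of rounds. Proposition 1 then gives the theorem. Full proofs are in Appendix B.

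## 5 Discussion and Conclusion

Competing with all covered policies at the parametric rate does not require a policy class of small complexity. It is enough to control how far the actor moves at each state.

The results have several limitations.

- We do not know whether the second factor of $H$ in Theorem 1 is necessary. When a small policy class with a no-regret oracle exists, as with known linear features, earlier $N^{-1/2}$ bounds remain sharper than Theorem 1.
- Our iterates are not softmax policies over $\mathcal F$. Assumptions 1 and 2 must hold for these iterates, which does not follow from their holding for softmax policies alone.
- The off-support term uses the positive part of the residual and sums over $O(\log N)$ phases. ATAC's term is a signed average.
- Theorem 3 and the policy $\pi_{\rm IL}$ use an explicit cover of $\mathcal F$, and we claim no oracle efficiency for them.

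## Appendix A. Related Works

Parametric rates under partial coverage are known with linear features (Zanette et al., 2021) and with a realizable model class (Uehara and Sun, 2021). For general value classes, the closest works are Xie et al. (2021), Cheng et al. (2022), Zhu et al. (2023) and Nguyen-Tang and Arora (2023). All four use uniform convergence over policies.

The same growth of the policy class arises in online RL. Tan et al. (2025) avoid it with rarely updated optimistic critics that target $Q^\star$. Offline, Liu et al. (2026) show that $Q^\star$-realizability and completeness for the optimality operator do not suffice under partial coverage.

Several of our components come from earlier work. The loss $\mathsf L$ is due to Antos et al. (2008), and the regularized pessimistic critic to Xie et al. (2021). Theorems 2 and 3 use the Prod update of Cesa-Bianchi et al. (2007). The policy $\pi_{\rm IL}$ adapts the imitation game of Syed and Schapire (2007).

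Other components have looser precedents. Sidford et al. (2018) refine monotone value estimates in phases. Trading competitive ratio against movement is a theme of metrical task systems (Blum and Burch, 2000). Estimating increments from fresh samples underlies recursive variance reduction (Nguyen et al., 2017), and per-record budgets appear in differential privacy (Feldman and Zrnic, 2021; Kaplan et al., 2021). We believe that the bracketing reduction with the power transform, and the movement-triggered estimator (2), are new.

## Appendix B. Guarantees of the Algorithms

Throughout, $d=d_{\mathcal F}$. Note that $d\ge4$.

### B.1 Analysis of the Actor

**Lemma 1.** *For any losses in $[0,1]$, Step 4 of Algorithm 2 satisfies, at every state $s$,*
$$\sum_{k\le K}v_k(s)\le L,\qquad e^{-\alpha}\sum_{k\le K}\ell_k(s,\pi_k)\le c+\min_a\sum_{k\le K}\ell_k(s,a).$$

*Proof.* Fix $s$. Put $x_k(a)=c+\sum_{t<k}\ell_t(s,a)$, $w_k(a)=x_k(a)^{-(q+1)}$ and $W_k=\sum_aw_k(a)$.

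The weights are nonincreasing, so $\pi_{k+1}(a)\ge w_{k+1}(a)/W_k$. Hence
$$v_k=\sum_a(\pi_k(a)-\pi_{k+1}(a))_+\le1-\frac{W_{k+1}}{W_k}\le\log\frac{W_k}{W_{k+1}}.$$
Since $W_1/W_{K+1}\le(1+K/c)^{q+1}$, the first claim follows.

For the second, let $\Gamma(x)=(\sum_ax(a)^{-q})^{-1/q}$. Its partial derivatives are $\partial_a\Gamma(x)=(\Gamma(x)/x(a))^{q+1}$, so $\nabla\Gamma(x_k)$ is proportional to $\pi_k$. The numbers $(\Gamma(x)/x(a))^q$ sum to one, so Jensen's inequality gives $\sum_a\partial_a\Gamma\ge|\mathcal A|^{-1/q}=e^{-\alpha/2}$.

On the segment from $x_k$ to $x_{k+1}$ we have $\Gamma(x)\ge\Gamma(x_k)$ and $x(a)\le(1+1/c)x_k(a)$. On that segment, therefore,
$$\partial_a\Gamma(x)\ge e^{-(q+1)/c}\,\partial_a\Gamma(x_k)\ge e^{-\alpha}\pi_k(a).$$
Integrating gives $\Gamma(x_{k+1})-\Gamma(x_k)\ge e^{-\alpha}\ell_k(s,\pi_k)$. Sum over $k$ and use $0\le\Gamma(x)\le\min_ax(a)$. ∎

### B.2 Concentration Analysis

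Let $\hat{\mathbb E}X$ be the average of $m$ i.i.d. copies of a variable with $|X|\le2$. Chernoff's method with parameter $1/32$, and the inequality $e^x\le1+x+x^2$ on $[-1,1]$, give
$$|\hat{\mathbb E}X-\mathbb EX|\le\frac{\mathbb EX^2}{32}+\frac{32d}m\quad\text{with probability at least }1-2e^{-d}.\tag{3}$$
Define
$$E(f,g,\pi)=\mathbb E_\mu[\mathsf L(f,g,\pi;z)]=\|f-\mathcal T^\pi f\|_\mu^2-\|g-\mathcal T^\pi f\|_\mu^2.$$

**Lemma 2.** *Fix $\pi$ and draw $m\le N$ tuples. With probability at least $1-2\mathcal N^2e^{-d}$, for all $f,g\in\mathcal F$,*
$$|\hat{\mathbb E}\,\mathsf L(f,g,\pi;z)-E(f,g,\pi)|\le\tfrac14\|f-g\|_\mu^2+50d/m.$$

*Proof.* We have
$$\mathsf L=(f-g)(s,a)\,\big((f+g)(s,a)-2r-2\gamma f(s',\pi)\big),\tag{4}$$
so $|\mathsf L|\le2|f-g|$. By (3) and a union bound, all pairs $\tilde f,\tilde g\in\tilde{\mathcal F}$ have deviation at most $\frac18\|\tilde f-\tilde g\|_\mu^2+32d/m$.

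Rounding $f,g$ to the cover changes $\mathsf L$ by at most $8/N$, and $\|\tilde f-\tilde g\|_\mu^2\le2\|f-g\|_\mu^2+8/N^2$. The additional error is at most $17/N$. ∎

**Lemma 3.** *Suppose $N\ge12d$. With probability at least $1-\delta/2$, in every round of every phase of LAAC and for all $f,g\in\mathcal F$,*
$$|\hat E_k(f,g)-E(f,g,\pi_k)|\le\tfrac12\|f-g\|_\mu^2+\varepsilon_{\rm stat}.\tag{5}$$

*Proof.* The total number of probes is Poisson$(N/4)$. It reaches $N/2$ with probability at most $e^{-N/12}\le e^{-d}$. We analyze the algorithm with an unlimited supply of i.i.d. tuples, which agrees with the actual algorithm outside that event. The marked probes of the $M$ phases are then independent Poisson processes with intensity $n\mu(z)\,d\tau/L$, independent of $\mathcal D_0$.

*Conditional law of the counts.* Fix a phase, and condition on $\mathcal D_0$ and all earlier phases. The counts $n_1,\dots,n_{t-1}$ determine $f_t$ and $\pi_{t+1}$, and hence the region
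$$I_t=\{(z,\tau):\Lambda_t(s')<\tau\le\Lambda_{t+1}(s')\}.$$
Once the phase has ended, freeze the policy, so that $I_t=\emptyset$. The regions are disjoint, and by Lemma 1 they involve only marks in $(0,L]$.

Fix a possible value of $(n_1,\dots,n_{t-1})$. This value determines nonrandom regions $I_1,\dots,I_t$. It occurs exactly when the process has the specified counts in $I_1,\dots,I_{t-1}$, and that event is independent of the process on $I_t$. Given the past counts, the variables $n_t(z)$ are therefore independent Poisson variables with means
$$\bar n_t(z)=n\mu(z)v_t(s')/L.$$

*Martingale bound.* Fix $f,g\in\tilde{\mathcal F}$. Since $f$ takes values in $[0,1]$, we have $|\varphi_t|\le|f-g|\le1$. Put
$$S_k=\sum_{t<k}\sum_z\varphi_t\,(n_t-\bar n_t),\qquad Q_k=\sum_{t<k}\sum_z\varphi_t^2\,\bar n_t.$$
Because $\Lambda_k\le L$, we have $Q_k\le n\|f-g\|_\mu^2$.

The function $\varphi_t$ is determined by the past counts. For $|\theta|\le1$, the Poisson moment generating function thus shows that $\exp(\theta S_k-\theta^2Q_k)$ is a supermartingale. Apply Ville's maximal inequality with $\theta=\pm1/(16L)$. With probability at least $1-2e^{-d}$, for all $k$,
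$$\frac{2L}n|S_k|\le\frac18\|f-g\|_\mu^2+\frac{32L^2d}n.\tag{6}$$

By (4), the compensator telescopes:
$$\frac{2\gamma L}n\sum_{t<k}\sum_z\varphi_t\bar n_t=2\gamma\,\mathbb E_\mu\big[(f-g)(s,a)\,(f(s',\pi_k)-f(s',\pi_1))\big]=E(f,g,\pi_1)-E(f,g,\pi_k).$$
So (6) bounds the error of the correction term in (2).

*From the cover to $\mathcal F$.* Rounding $f,g$ changes each $\varphi_t$ by at most $4/N$. There are at most $N$ probes, each counted at most once, so the correction changes by at most $8L/n$. The compensator changes by at most $8/N$. Rounding the norm in (6) as in Lemma 2, the error of the correction is at most $\frac14\|f-g\|_\mu^2+50L^2d/n$ for all $f,g\in\mathcal F$.

Add the bound of Lemma 2 for $\mathcal D_0$ and the uniform policy. This gives (5), since $|\mathcal D_0|\ge n$ and $100L^2d/n=\varepsilon_{\rm stat}$. The failure probability is at most $(2(M+1)\mathcal N^2+1)e^{-d}\le\delta/2$. ∎

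### B.3 Performance Guarantee of LAAC

**Lemma 4.** *Suppose (5) holds and $\varepsilon\ge\varepsilon_{\rm stat}+2\varepsilon_{\mathcal F}$. Let $e_k=\lambda_k(\mathcal T^{\pi_k}f_k-f_k)_+$.*

1. *Under Assumption 1, a certifying round is valid with $\zeta=H\sqrt{\varepsilon_{\mathcal F}}$.*
2. *In any other round, $U(s_0)-f_k(s_0,\pi_k)\ge G/(2\lambda_k)$.*
3. *Under Assumption 2, $\lambda_k^2\|f_k-\mathcal T^{\pi_k}f_k\|_\mu^2\le10(\varepsilon+\varepsilon_{\mathcal F,\mathcal F})$.*

*Proof.* For $f,g\in\mathcal F$, write $\varrho=f-\mathcal T^{\pi_k}f$ and $h=f-g$. Then $E(f,g,\pi_k)=2\mathbb E_\mu[\varrho h]-\|h\|_\mu^2$.

(1) By (5),
$$\hat E_k(f,g)\le2\|\varrho\|_\mu\|h\|_\mu-\tfrac12\|h\|_\mu^2+\varepsilon_{\rm stat}\le2\|\varrho\|_\mu^2+\varepsilon_{\rm stat}.$$
Thus $\hat{\mathcal E}_k(f_{\pi_k})\le\varepsilon$. Identity (1) with $V=f_{\pi_k}(\cdot,\pi_k)$ gives $f_{\pi_k}(s_0,\pi_k)\le J(\pi_k)+\zeta$. Hence $B+G/2\le b_k\le J(\pi_k)+\zeta+G/4$.

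(2) If $b_k<B+G/2$, then
$$U(s_0)-f_k(s_0,\pi_k)>G/2+\beta\hat{\mathcal E}_k(f_k)=G/(2\lambda_k).$$

(3) Take $f=f_k$, and take $g$ from Assumption 2. Then $E(f,g,\pi_k)\ge\|\varrho\|_\mu^2-\varepsilon_{\mathcal F,\mathcal F}$ and $\|h\|_\mu^2\le\frac32\|\varrho\|_\mu^2+3\varepsilon_{\mathcal F,\mathcal F}$. So (5) gives
$$\|\varrho\|_\mu^2\le4\hat{\mathcal E}_k(f_k)+4\varepsilon+10\varepsilon_{\mathcal F,\mathcal F}.$$
Finally, $\lambda_k\le1$, and $\lambda_k^2\hat{\mathcal E}_k(f_k)\le\varepsilon/2$ because $(2\varepsilon+x)^2\ge8\varepsilon x$. ∎

**Proof of Theorem 1.** If $N<12d$, then $\varepsilon\ge1$ and the bound is trivial. Otherwise, work on the event of Lemma 3. Certifying phases are valid by Lemma 4(1).

For a descending phase, take $e_k$ from Lemma 4 and $m_k(s)=e^{-\alpha}\ell_k(s,\pi_k)$. Let $\psi(y)=y_+^p/p$. This function is convex and nondecreasing, and it is 1-Lipschitz on $(-\infty,1]$. In particular $0\le\ell_k\le U$.

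*(D1).* By the definitions,
$$U(s)-f_k(s,a)=\Delta_U(s,a)+(\mathcal T^{\pi_k}f_k-f_k)(s,a)+\gamma\,\mathbb E[U(s')-f_k(s',a')],\tag{7}$$
where $s'\sim P(\cdot|s,a)$ and $a'\sim\pi_k(\cdot|s')$. The left side and the last term are both at most 1. Monotonicity, the Lipschitz property, homogeneity and Jensen's inequality give
$$\psi(U-f_k)\le(\Delta_U)_++(\mathcal T^{\pi_k}f_k-f_k)_++\gamma^p\,\mathbb E\,\psi(U(s')-f_k(s',a')).$$
Multiply by $\lambda_k\le1$. Since $\gamma^{p-1}\le e^{-(p-1)(1-\gamma)}=e^{-\alpha}$, we obtain (D1).

*(D2).* This is Lemma 1.

*(D3).* Jensen's inequality and Lemma 4(2) give
$$m_k(s_0)\ge e^{-\alpha}\lambda_k\,\psi\big(G/(2\lambda_k)\big)\ge e^{-\alpha}\psi(G/2).$$
As $G/2>25c/K\ge1/N$, we have $(G/2)^{p-1}\ge1/e$. Therefore $m_k(s_0)\ge G/(3e^{3/2})\ge G/14$.

All phases are thus valid. For a $C$-covered $\nu$, Lemma 4(3) yields
$$\mathbb E_\pi e_k\le\mathbb E_\nu e_k+\langle(d^\pi-\nu)_+,e_k\rangle\le\sqrt{10C(\varepsilon+\varepsilon_{\mathcal F,\mathcal F})}+\langle(d^\pi-\nu)_+,e_k\rangle.$$
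Insert this in Proposition 1. The bounds $\lambda_k\le1$, $c/K\le N^{-1/2}\le\sqrt\varepsilon$ and $\zeta\le H\sqrt\varepsilon$ complete the proof. ∎

### B.4 Proof of Theorem 2

**The Prod actor.** Let $c=1+\log|\mathcal A|$ and $\omega(y)=-\log(1-y/2)$. We have $\omega(0)=0$, and on $[0,1]$ we have $\frac12\le\omega'\le1$ and $\omega''\ge\frac14$. Given functions $y_k(s,a)\in[0,U(s)]$, start from the uniform policy and set
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\,(1-y_k(s,a)/2),\qquad\ell_k=\omega(y_k),\qquad m_k(s)=\omega(y_k(s,\pi_k)).$$
Then $0\le\ell_k\le U$.

At a fixed state, let $W_k=\sum_a\exp(-\sum_{t<k}\ell_t(s,a))$. We have $W_1=|\mathcal A|$ and $W_{k+1}/W_k=e^{-m_k(s)}$. Bounding $W_{K+1}$ below by its largest term proves (D2). Condition (D3) holds whenever $y_k(s_0,\pi_k)\ge G/2$.

**Algorithm.** We may assume $N\ge Md$, since the claim is otherwise trivial. Take $K=\lceil(N/(Md))^{1/3}\rceil$, so that $MK\le N$. Give each round of each phase a fresh batch of $m=\lfloor N/(MK)\rfloor$ tuples.

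Run Algorithm 2 with three changes:

- $\hat E_k(f,g)$ is the batch average of $\mathsf L(f,g,\pi_k;z)$;
- $\varepsilon=50d/m$;
- the losses and policies are those of the Prod actor, with $y_k=\lambda_k(U-f_k)_+$.

**Analysis.** Apply Lemma 2 conditionally in each round. With probability at least $1-\delta$, (5) holds throughout with $\varepsilon$ in place of $\varepsilon_{\rm stat}$. Lemma 4 then gives valid certification and (D3).

By (7),
$$y_k\le(\Delta_U)_++e_k+\gamma P[y_k(\cdot,\pi_k)].$$
On $[0,1]$ the function $\omega$ is increasing, 1-Lipschitz and convex, and $\omega(0)=0$. So this inequality implies (D1).

Proposition 1 and Lemma 4(3) bound the suboptimality by $O(HM(\sqrt{C\varepsilon}+c/K))$. Since $\varepsilon=O((Md/N)^{2/3})$, the theorem follows. ∎

### B.5 Proof of Theorem 3

We use the Prod actor again. We may assume $N\ge CMcd$, since the claim is otherwise trivial. Set $K=\lceil\sqrt{cN/(CMd)}\rceil$, so that $2MK\le N$. Give each phase a fresh batch of $N_1=\lfloor N/(2M)\rfloor$ tuples, and each round a fresh batch of $N_2=\lfloor N/(2MK)\rfloor$ tuples. Let $\kappa_i=50d/N_i$.

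**Algorithm.** At the start of a phase, regress $r+\gamma U(s')$ on $(s,a)$ using the phase's batch. Let $\mathcal F_U$ contain those $g\in\mathcal F$ whose average squared loss is within $\kappa_1$ of the minimum.

Define
$$\Xi(h,h_1,h_2)=h-h_1-\tfrac18(h^2-2hh_1+h_2),$$
and let $\mathcal W$ consist of the indicators of the sets $\{\Xi(h,h_1,h_2)>0\}$ with $h,h_1,h_2\in\tilde{\mathcal F}$.

Let $y_{g,h}(s,a)$ be $U(s)-g(s,a)+\gamma h(s,a)$ clipped to $[0,U(s)]$. In round $k$, put
$$X=w(s,a)\big(h(s,a)-y_{g,h}(s',\pi_k)\big),\qquad Z=X-X^2/16.$$
Call $(g,h)\in\mathcal F_U\times\mathcal F$ *feasible* if $\hat{\mathbb E}Z\le\kappa_2$ on the round's batch for every $w\in\mathcal W$. If no pair is feasible, stop the algorithm. Otherwise choose a feasible pair that maximizes $y_{g,h}(s_0,\pi_k)$, and set $y_k=y_{g,h}$. Certify $\pi_k$ if $y_k(s_0,\pi_k)\le G/2$, and otherwise pass $y_k$ to the actor.

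**Concentration.** Let $g^*=R+\gamma PU\in\mathcal F$. Repeat the proof of Lemma 2 with the fixed target $r+\gamma U(s')$. It shows that the empirical excess loss of any $g$ over $g^*$ is at least $\frac34\|g-g^*\|_\mu^2-\kappa_1$. Hence $g^*\in\mathcal F_U$, and $\|g-g^*\|_\mu^2\le3\kappa_1$ for all $g\in\mathcal F_U$.

Next, $|X|\le1$ and $Z^2\le2X^2$. Rounding $g,h$ to the cover changes $Z$ by at most $4/N$, and $X^2/16$ by at most $1/N$. So (3) gives, for all $g,h\in\mathcal F$ and $w\in\mathcal W$,
$$|\hat{\mathbb E}Z-\mathbb EZ|\le\mathbb EX^2/16+\kappa_2.\tag{8}$$
Over all phases and rounds, the failure probability is at most $(2M\mathcal N^2+2MK\mathcal N^5)e^{-d}\le\delta$.

**Certifying phases.** The map $h\mapsto P[y_{g^*,h}(\cdot,\pi_k)]$ is a $\gamma$-contraction on $[0,1]^{\mathcal S\times\mathcal A}$. By the closure assumption, its fixed point $h^*$ lies in $\mathcal F$. For the pair $(g^*,h^*)$ we have $\mathbb EX=0$, so (8) shows that it is feasible.

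Let $f^*=U-y_{g^*,h^*}\ge0$. Then $g^*-\gamma h^*=\mathcal T^{\pi_k}f^*\ge0$, so
$$f^*=\min\{U,\mathcal T^{\pi_k}f^*\}\le\mathcal T^{\pi_k}f^*.$$
By (1) and the maximality of $y_k$,
$$J(\pi_k)\ge f^*(s_0,\pi_k)\ge U(s_0)-y_k(s_0,\pi_k).$$
Certification is therefore valid with $\zeta=0$.

**Descending phases.** Conditions (D2) and (D3) follow from the properties of the Prod actor. To prove (D1), let $(g,h)$ be the chosen pair, let $Y=y_k(\cdot,\pi_k)$, and define
$$\xi=\Xi(h,PY,P[Y^2])=\mathbb E\Big[(h-Y(s'))-\tfrac18(h-Y(s'))^2\,\Big|\,s,a\Big].$$
Feasibility and (8) give $\mathbb E_\mu[w\xi]\le2\kappa_2$ for every $w\in\mathcal W$.

All three arguments of $\Xi$ lie in $\mathcal F$, and rounding them to the cover changes $\Xi$ by at most $3/N$. The corresponding $w\in\mathcal W$ satisfies $\xi_+\le w\xi+3/N$. Thus $\mathbb E_\mu\xi_+\le3\kappa_2$.

Since $\omega''\ge\frac14$ and $0<\omega'\le1$,
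$$\omega(h)-\omega(Y(s'))\le\omega'(h)\Big[(h-Y(s'))-\tfrac18(h-Y(s'))^2\Big].$$
Taking conditional expectations gives $\omega(h)\le Pm_k+\xi_+$. We also have $y_k\le(\Delta_U)_++|g-g^*|+\gamma h$ and $\omega(\gamma h)\le\gamma\omega(h)$. Together these give (D1) with $e_k=|g-g^*|+\xi_+$.

If $d^\pi\le C\mu$, then $\mathbb E_\pi e_k\le\sqrt{3C\kappa_1}+3C\kappa_2$. Proposition 1 now gives
$$J(\pi)-J(\hat\pi)=O\Big(HM\Big[\sqrt{\tfrac{CMd}N}+\tfrac{CMKd}N+\tfrac cK\Big]\Big)=O\Big(HM\sqrt{\tfrac{CMcd}N}\Big).\qquad∎$$

### B.6 Proof of Proposition 2

**The imitation policy.** Make one pass over the data, running exponential weights over $\tilde{\mathcal F}$. Before tuple $i$, let $\rho_i$ be the current distribution, and let $\sigma_i$ be a greedy policy for $\sum_f\rho_i(f)f$. Charge each $f$ the loss
$$x_i(f)=f(s_i,\sigma_i)-f(s_i,a_i)\in[-1,1].$$
Define $\pi_{\rm IL}(\cdot|s)=\frac1N\sum_i\sigma_i(\cdot|s)$.

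**Analysis.** Greediness gives $\sum_f\rho_i(f)x_i(f)\ge0$. Tuned exponential weights has regret at most $\sqrt{2N\log\mathcal N}$ for losses in $[-1,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence $\sum_ix_i(f)\ge-\sqrt{2Nd}$ for every $f\in\tilde{\mathcal F}$.

The policy $\sigma_i$ depends only on earlier tuples. By Azuma's inequality and rounding, with probability at least $1-\delta/4$,
$$\mathbb E_\mu[f(s,\pi_{\rm IL})-f(s,a)]\ge-O\big(\sqrt{d/N}\big)\quad\text{for all }f\in\mathcal F.$$
Take $f=f_{\pi_{\rm IL}}$, whose Bellman error vanishes under both $\mu$ and $d^{\pi_{\rm IL}}$. Apply (1) with $V=f(\cdot,\pi_{\rm IL})$ to the behavior policy and to $\pi_{\rm IL}$. This shows that the left side equals $(J(\pi_{\rm IL})-J(\mu))/H$.

By Hoeffding's inequality, $|\hat J_\mu-J(\mu)|\le\sqrt{d/N}$ with probability at least $1-\delta/4$. We may assume $N\ge12d$, since the claim is otherwise trivial. Lemmas 3 and 4(1), which do not use completeness, then give $J(\hat\pi)\ge B$ with probability at least $1-\delta/2$.

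If $B\ge\hat J_\mu$, then $J(\pi_{\rm out})\ge B\ge J(\mu)-\sqrt{d/N}$. Otherwise $B\le J(\mu)+\sqrt{d/N}$ and $J(\pi_{\rm out})\ge J(\mu)-O(H\sqrt{d/N})$. The claim holds in both cases. ∎
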